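\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Part}{\operatorname{Part}_N(Q)}
\newcommand{\Cd}{\operatorname{Cd}}
\newcommand{\Hmin}{\mathcal{H}}
\newcommand{\Hone}{\mathcal{H}_{\textup{one}}}
\newcommand{\Htwo}{\mathcal{H}_{\textup{two}}}
\newcommand{\Hexp}{\mathcal{H}_{\textup{expected}}}
\newcommand{\rcomm}{r_{\textup{comm}}}
\newcommand{\lcomm}{\lambda_{\textup{comm}}}

\title{A Short Convergence Proof for\\ Discrete Gossip Coverage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip coverage algorithm of Durham, Carli, Frasca, and Bullo,
robots wander at random in their own regions of a finite connected
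graph, communicate at Poisson times when close, and redivide their
territory two at a time. We give a short, self-contained proof of the
main theorem about this algorithm: regions that start connected stay
connected, and almost surely the partition settles in finite time at a
pairwise-optimal one. The proof generates the random choices of the
robots from one independent, identically distributed sequence of
letters, indexed by time slots. Its only probabilistic lemma says that
every letter has long runs arbitrarily late. The rest is a deterministic
argument about one trajectory, with no estimate of meeting probabilities
and no invariance principle.
\end{abstract}

\section{Introduction}

A team of robots that serves requests over a large area can save travel
by giving each member a territory. If the radios have short range, then
nobody sees the whole division, and it can only be improved when two
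robots happen to meet. Do such chance meetings finish the job, or can
two neighbors who would gain from a trade miss each other forever?

The \emph{Discrete Gossip Coverage Algorithm} of Durham, Carli, Frasca,
and Bullo~\cite{DCFB} does finish the job: almost surely it reaches a
partition that no two neighbors can improve. The obstacle to proving
this is a feedback loop. Territories determine how the robots move,
motion determines who meets, and meetings change the territories. This
paper gives a proof in which that loop never has to be analyzed.

\subsection*{Literature Review}

Distributed coverage control grew out of Lloyd's quantization
method~\cite{Lloyd}, which was brought to robotic networks
in~\cite{CMKB}. A gossip version for convex domains appears
in~\cite{BCF}, together with invariance principles for randomly switched
maps. Pairwise-optimal partitions of graphs are studied in~\cite{DCB},
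where the persistence of communication is a hypothesis. The theorem we
consider, \cite[Theorem~3.7]{DCFB}, removes that hypothesis by
specifying how the robots move. Later work quotes this
result~\cite{WMS21}, or treats communication with a base station by
means of a deterministic switching lemma~\cite{Patel,WMS26}. We know of
no proof of the theorem other than the original one.

Besides showing that exchanges lower the cost, the original proof of
convergence has four stages. First, it bounds from below the probability
that two given neighbors communicate within a fixed time
\cite[Appendix~B]{DCFB}. This requires cases according to which robots
are moving or waiting, and a bound on the chance that other robots
interfere. Second, it extracts a discrete-time process from the exchange
times. Third, it converts the first bound into a conditional bound on
the identity of the next communicating pair. Fourth, it applies a
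convergence theorem for set-valued maps taken
from~\cite[Theorem~4.5]{BCF}.

We keep three ideas from~\cite{DCFB}: the cost decreases on a finite
set, shortest paths to a center stay in its cell, and a robot can be
held at a border by drawing the same destination repeatedly. The
probabilistic tools are classical as well. Driving a process by
independent random maps is surveyed in~\cite{DF}. A stretch of inputs
that forces the outcome from every starting state is the coalescence
used by Propp and Wilson~\cite{PW}. The recurrence of runs is the
familiar ``infinite monkey'' case of the Borel--Cantelli lemma.

\subsection*{Statement of Contributions}

Our main contribution is a proof of \cite[Theorem~3.7]{DCFB}, for the
same model and algorithm, that dispenses with all four stages above. Its
key step is to attach the random destinations to \emph{time slots} as
long as one waiting period. The input to the whole team is then an
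i.i.d.\ sequence over a finite alphabet, whatever the territories do. We
fix a typical input and look only at what happens after the last change
of the partition. By then no robot can disturb another, and a long run
of a suitable letter makes any given pair of neighbors communicate.
Every step is proved here; no result from the cited papers is used.

As a complement, we replace the path-chasing argument of
\cite[Appendix~C]{DCFB}, which shows that pairwise-optimal partitions
are centroidal Voronoi, with a one-paragraph proof. The convergence
theorem does not depend on it.

\subsection*{Paper Structure and Notation}

Section~\ref{sec:prelim} defines partitions and their costs.
Section~\ref{sec:model} recalls the model and the algorithm and states
the theorem, which is proved in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusion} concludes, and the Appendix treats Voronoi
partitions. We write $|A|$ for the cardinality of a set $A$. Numbered
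references to~\cite{DCFB} follow its arXiv version.

\section{Preliminaries}\label{sec:prelim}

The notions in this section are those of~\cite{DCFB}.

\subsection{Graphs and Partitions}

The environment is a finite, connected, undirected graph $G=(Q,E,w)$
with edge lengths $w_e>0$. For $A\subset Q$ and $h,k\in A$, let
$d_A(h,k)$ be the length of a shortest path from $h$ to $k$ that uses
only vertices of $A$, or $+\infty$ if there is none. We write $d_G$ for
$d_Q$. A nonempty set $A$ is \emph{connected} if $d_A$ is finite.

\begin{definition}[Connected Partitions]
The finite set $\Part$ consists of the tuples $P=(P_1,\dots,P_N)$ of
disjoint, nonempty, connected sets with union $Q$. Two distinct regions
$P_i$ and $P_j$ are \emph{adjacent} if some edge joins them.
\end{definition}

\subsection{Cost Functions}

Each vertex $k$ has a priority $\phi(k)>0$. For $h\in A\subset Q$, set
\[
\Hone(h;A)=\sum_{k\in A}d_A(h,k)\phi(k).
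\]
This quantity is finite exactly when $A$ is connected. Let $\Hmin(A)$ be
its minimum over $h\in A$, and let the \emph{centroid} $\Cd(A)$ be the
first minimizer in a fixed ordering of $Q$. The cost of a partition is
\[
\Hexp(P)=\frac{\sum_{i=1}^N\Hmin(P_i)}{\sum_{k\in Q}\phi(k)}.
\]
The cost of serving a connected set $U$ from two centers $a,b\in U$ is
\[
\Htwo(a,b;U)=\sum_{k\in U}\min\{d_U(a,k),d_U(b,k)\}\,\phi(k).
\]

\subsection{Optimal Partitions}

\begin{definition}[Pairwise-optimal Partition]
We call $P\in\Part$ \emph{pairwise-optimal} if, whenever $P_i$ and $P_j$
are adjacent, their union $U$ satisfies
\begin{equation}\label{eq:opt}
\Hmin(P_i)+\Hmin(P_j)=\min_{a,b\in U}\Htwo(a,b;U).
\end{equation}
\end{definition}

The next fact, \cite[Proposition~2.8]{DCFB}, relates this notion to the
equilibria of Lloyd's method. We reprove it in the Appendix.

\begin{proposition}[Voronoi Property]\label{prop:voronoi}
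A pairwise-optimal partition $P$ is centroidal Voronoi:
$d_G(x,\Cd(P_i))\le d_G(x,\Cd(P_j))$ for all $i,j$ and all $x\in P_i$.
\end{proposition}

\section{Model, Algorithm, and Main Theorem}\label{sec:model}

\subsection{Robot Network Model}

There are $N$ robots, and robot $i$ owns the region $P_i(t)$ at time
$t\ge0$. As in~\cite{DCFB}, we assume:
\begin{itemize}
\item[(C1)] every robot knows its index;
\item[(C2)] every robot can store $G$ and compute with its subgraphs;
\item[(C3)] every robot knows which vertex it is at, and travels along
edges at speed $v>0$; and
\item[(C4)] two robots that stay for a positive time at distance less
than $\rcomm$, where $\rcomm>\max_e w_e$, communicate at the points of a
Poisson process of rate $\lcomm>0$.
\end{itemize}
We realize (C4) in the usual way. Each pair has an independent Poisson
\emph{clock}, and a ring is ignored unless the range condition holds.
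Almost surely no two rings coincide and only finitely many occur in
bounded time; we discard the exceptional outcomes.

\subsection{The Discrete Gossip Coverage Algorithm}

The two parts of the algorithm run concurrently.

\medskip\hrule\smallskip
\centerline{\textbf{Random Destination \& Wait Motion Protocol}}
\smallskip\hrule\smallskip
\noindent Robot $i$ repeats the following \emph{round}.
\begin{enumerate}
\item Draw a destination uniformly from $P_i$, independently of the past
and of the clocks.
\item Travel there along a shortest path in $P_i$.
\item Wait there for a fixed time $\tau>0$.
\end{enumerate}
\smallskip\hrule\medskip

\medskip\hrule\smallskip
\centerline{\textbf{Pairwise Partitioning Rule}}
\smallskip\hrule\smallskip
\noindent When robots $i<j$ communicate, they set $U=P_i\cup P_j$ and
instantaneously do the following.
\begin{enumerate}
\item Take $(P_i,P_j)$ as the incumbent, with score
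$\Hmin(P_i)+\Hmin(P_j)$.
\item For each pair $(a,b)$ of distinct vertices of $U$ in turn, form
the candidate
\begin{align*}
W_a&=\{x\in U: d_U(x,a)\le d_U(x,b)\},\\
W_b&=U\setminus W_a,
\end{align*}
with score $\Hone(a;W_a)+\Hone(b;W_b)$. \emph{Accept} it as the new
incumbent if its score is strictly below that of the current one.
\item Replace $(P_i,P_j)$ by the final incumbent.
\end{enumerate}
\smallskip\hrule\medskip

Since $a\ne b$, we have $a\in W_a$ and $b\in W_b$, so every score is
defined, although it may be infinite.

\begin{remark}[Interrupted Rounds]\label{rem:recover}
An exchange may take away a robot's position, route, or destination.
In~\cite[Section~III-D]{DCFB}, a displaced robot takes a shortest path
in $G$ to its new region and then resumes the protocol. We allow this or
any other recovery rule based on the past. We need only that a robot
whose region has stopped changing is, after a finite time, performing
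ordinary rounds in that region. The same applies to a robot that starts
outside its region.
\end{remark}

\subsection{Convergence Property}

\begin{theorem}[Durham--Carli--Frasca--Bullo]\label{th:main}
Suppose that $N$ robots satisfying (C1)--(C4) run the Discrete Gossip
Coverage Algorithm from any $P(0)\in\Part$. Then
\begin{itemize}
\item[(i)] $P(t)\in\Part$ for all $t\ge0$; and
\item[(ii)] almost surely there are a finite time $t_0$ and a
pairwise-optimal partition $P$ such that $P(t)=P$ for all $t\ge t_0$.
\end{itemize}
\end{theorem}

\section{Convergence Proofs}\label{sec:proofs}

We prove one lemma about a single exchange and one about the random
input, and then combine them.

\subsection{A Single Exchange}

\begin{lemma}[Effect of an Exchange]\label{lem:exchange}
Let $P^+$ result from $P\in\Part$ when robots $i<j$ communicate.
\begin{itemize}
\item[(a)] If some candidate is accepted, then $P^+\in\Part$ and
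$\Hexp(P^+)<\Hexp(P)$. Otherwise $P^+=P$.
\item[(b)] If $P_i$ and $P_j$ are adjacent and $P^+=P$,
then~\eqref{eq:opt} holds.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The last accepted candidate satisfies
\begin{align*}
\Hmin(W_a)+\Hmin(W_b)&\le\Hone(a;W_a)+\Hone(b;W_b)\\
&<\Hmin(P_i)+\Hmin(P_j)<\infty.
\end{align*}
So the cost drops, and $W_a$ and $W_b$ are connected because their costs
are finite. They are also nonempty and partition $U$.

(b) Here $U$ is connected. For distinct $a,b\in U$, put
$f(x)=d_U(x,a)-d_U(x,b)$, so that $W_a=\{f\le0\}$ and $W_b=\{f>0\}$. A
step along a shortest path in $U$ toward $a$ lowers the first term of
$f$ by the length of the step, and the second by at most that much. Thus
$f$ does not increase along such a path. By symmetry, $f$ does not
decrease along a shortest path toward $b$. Shortest paths from $W_a$ to
$a$ therefore stay in $W_a$, and likewise for $b$. Hence the candidate's
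score equals $\Htwo(a,b;U)$.

By (a), no candidate was accepted, so
\[
\Hmin(P_i)+\Hmin(P_j)\le\Htwo(a,b;U)
\]
for all distinct $a,b$. The bound extends to equal centers because
$\Htwo(a,b;U)\le\Htwo(a,a;U)$. The opposite inequality holds for
$a=\Cd(P_i)$ and $b=\Cd(P_j)$, since distances in $U$ do not exceed
those in $P_i$ or $P_j$. This gives~\eqref{eq:opt}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} statement (i)]
Apply Lemma~\ref{lem:exchange}(a) to each exchange in turn.
\end{IEEEproof}

\subsection{The Random Input}

Cut time into \emph{slots} $[n\tau,(n+1)\tau)$, $n=0,1,\dots$. For every
robot $i$ and slot $n$, prepare a \emph{table} $\xi_{i,n}$ that lists a
uniformly random vertex $\xi_{i,n}(A)\in A$ for each nonempty
$A\subset Q$. All entries are independent of each other and of the
clocks. The first time robot $i$ draws a destination in slot $n$, if it
draws at all, it takes $\xi_{i,n}(P_i)$, where $P_i$ is its current
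region. Any further draw in that slot uses separate, fresh randomness.

This construction does not alter the law of the algorithm. Indeed,
nothing that precedes that first draw depends on $\xi_{i,n}$, so the
entry read is uniform on $P_i$, independently of the past and of the
clocks.

Define the \emph{letter} of slot $n$ as
\[
Z_n=(\xi_{1,n},\dots,\xi_{N,n},R_n),
\]
where $R_n$ is the set of pairs whose clock rings in that slot. The
letters are i.i.d.\ over a finite alphabet. Every choice of $N$ tables
and a set of pairs has positive probability.

\begin{lemma}[Long Runs]\label{lem:runs}
Fix an integer $L\ge1$. Almost surely, for every letter $z$ there are
arbitrarily large $m$ with $Z_m=\dots=Z_{m+L-1}=z$.
\end{lemma}

\begin{IEEEproof}
Group the slots into disjoint blocks of length $L$. Each block consists
entirely of $z$ with the same probability $p>0$, independently of the
others. The probability that no block after the $r$-th does so is
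$\lim_{k\to\infty}(1-p)^k=0$. Take the union over the countably many
choices of $z$ and $r$.
\end{IEEEproof}

\subsection{The Final Partition}

A shortest path uses no edge twice. Every uninterrupted round therefore
lasts at least $\tau$ and at most $K\tau$, where
$K=1+\lceil\sum_{e\in E}w_e/(v\tau)\rceil$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} statement (ii)]
Fix an outcome for which the conclusion of Lemma~\ref{lem:runs} holds
with $L=2K+1$. From here on nothing is random.

Each change of the partition lowers $\Hexp$, by
Lemma~\ref{lem:exchange}(a), and $\Part$ is finite. So there is a time
$t_0$ from which $P(t)$ equals a fixed $P$. Enlarge $t_0$ so that from
then on all robots perform ordinary rounds in their regions
(Remark~\ref{rem:recover}). Consider only slots that begin after $t_0$.
Since rounds last between $\tau$ and $K\tau$, each robot draws at most
once per slot, hence always from its table, and it draws at least once
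in any $K$ consecutive slots.

Let $P_i$ and $P_j$ be joined by an edge from $x\in P_i$ to $y\in P_j$.
Choose a letter in which robot $i$'s table lists $x$ for $P_i$, robot
$j$'s table lists $y$ for $P_j$, and the clock of $\{i,j\}$ rings. This
letter fills $2K+1$ consecutive slots after $t_0$.

Robot $i$ draws $x$ during the first $K$ of these slots, and has reached
$x$ by the end of the first $2K$. Its later draws during the run are
again $x$, so it remains at $x$ throughout the last slot. For the same
reason robot $j$ spends the last slot at $y$. Their clock rings in that
slot and $d_G(x,y)<\rcomm$, so they communicate. The partition does not
change, and Lemma~\ref{lem:exchange}(b) yields~\eqref{eq:opt}. Since the
adjacent pair was arbitrary, $P$ is pairwise-optimal.
\end{IEEEproof}

\begin{remark}[Role of the Slots]
The time $t_0$ and the partition $P$ depend on the entire future, so
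conditioning on them could bias the draws. We never do so:
Lemma~\ref{lem:runs} covers all letters and all late times at once, and
the letter can be picked after the outcome is known. Indexing the tables
by time, rather than by each robot's count of rounds, is what makes the
runs of the two robots simultaneous.
\end{remark}

\begin{remark}[Generalizations]
The proof also covers variants suggested in~\cite{DCFB}. Destinations
may follow any fixed distribution on each region $A$ that gives positive
mass to every vertex with a neighbor outside $A$. Fill the tables from
these distributions and keep only the letters of positive probability; a
letter of the required kind remains. Speeds and waiting times may depend
on the robot, and clock rates on the pair, provided they are positive
constants. Use the shortest waiting time as the slot length, and choose
$K$ so that no round lasts longer than $K$ slots.
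\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence of the Discrete Gossip Coverage Algorithm follows from
two elementary facts: a cost on a finite set cannot decrease forever,
and an i.i.d.\ sequence of letters contains long runs. Once the
randomness is indexed by time slots, the second fact accounts for all
the meetings that are needed. Like the theorem itself, the argument
gives no rate of convergence. Explaining the short convergence times
observed in~\cite{DCFB} would require more than the rare runs used here.

\appendix

We prove Proposition~\ref{prop:voronoi} by the standard device of
certifying distances with a function that changes slowly along edges.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:voronoi}]
Write $c_i=\Cd(P_i)$, and define $g$ on $Q$ by $g(x)=d_{P_i}(c_i,x)$ for
$x\in P_i$. Along an edge $e$ inside one region, $g$ changes by at most
$w_e$. If $e$ joins $P_i$ to $P_j$, set $U=P_i\cup P_j$ and
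$g_U=\min\{d_U(c_i,\cdot),d_U(c_j,\cdot)\}$. Then $g\ge g_U$ on $U$,
while~\eqref{eq:opt} gives $\sum_U g\phi\le\sum_U g_U\phi$. As $\phi>0$,
we get $g=g_U$ on $U$, so $g$ changes by at most $w_e$ along this edge
too. Now take any $i,j$ and $x\in P_i$. Summing along a shortest path in
$G$ from $c_j$ to $x$, and using $g(c_j)=0$, we obtain
\[
d_G(x,c_i)\le g(x)\le d_G(x,c_j).
\]
\end{IEEEproof}

\end{document}
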